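# Stability of proportional values near null coalitions, with application to global sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional marginal effects (PME) rest on an extension of the proportional values to games with null coalitions. This extension is known to be continuous at some games and discontinuous at others. The present work shows that its stability is governed by the factor $\kappa$ within which the game can be approximated by a monotonic submodular game. First, the limit points of the proportional values are determined at every monotonic game. They form a polytope, which is a single point exactly when $\kappa$ is finite. Second, for $\kappa=1$, the extension is order preserving and nonexpansive, whatever the number $d$ of players. Third, for finite $\kappa$, it is Lipschitz in the square root of the game, with constant $24\,d\,\kappa^{2d}$. The perturbed game need not be monotonic, and no lower bound on the nonzero values is required. The best constant is shown to lie between two fixed powers of $d\kappa^d$. For independent inputs, the PME of two models whose outputs have correlation $r$ differ by at most $2\sqrt{1-r^2}$ in $\ell^1$, and this bound is attained.

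**Keywords:** Proportional values, Sobol' indices, Submodularity, Correlation inequalities, Stability.

## 1. Introduction

Variance-based global sensitivity analysis (GSA) divides the variance of an output $Y=G(X)$ among the inputs $X=(X_1,\dots,X_d)$. When the inputs are dependent, this can be done by treating them as the players of a cooperative game, as for the Shapley effects [17]. These effects, however, may credit an input that is absent from the model. Herin, Il Idrissi, Chabridon and Iooss [10] avoided this behavior by using the *proportional values* (PV) of Feldman [8] and Ortmann [16], which led them to the *proportional marginal effects* (PME).

The PV are only defined when all nonempty coalitions have positive value, whereas exogenous inputs create null coalitions. Building on [9], Theorem 1 of [10] gives an explicit extension $\mathrm{PV}^0$ to nonnegative monotonic games and calls it continuous. Its proof establishes convergence along one path, on which all null values are replaced by the same small number. An estimated game, or the game of a surrogate model, has no reason to follow this path.

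The closest later work is that of Cho and Joseph [5, Section S1.8]. They observe that $\mathrm{PV}^0$ is not continuous everywhere. They prove continuity, under monotonic perturbations, at games having a greatest null coalition. They also give a uniform version when the nonzero values are bounded from below, through a compactness argument which supplies no rate. Such a margin excludes weakly influential inputs, which are the ones that factor fixing has to deal with.

In this paper, these statements are replaced by quantitative ones that need no margin. The main result is the inequality

$$\|\mathrm{PV}^0(v)-\mathrm{PV}^0(w)\|_1\le 24\,d\,\kappa(v)^{2d}\max_A\big|\sqrt{v(A)}-\sqrt{w(A)}\big|,$$

valid for all nonnegative games of total value one. Here $\kappa(v)$ measures the distance from $v$ to submodularity. The constant is finite at every monotonic game where the PV have a limit, and its exponential form is unavoidable. Table 1 summarizes the comparison.

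| Question | Earlier results [10, 5] | Present work |
|---|---|---|
| Limits at a monotonic game | One path in general; all paths under a greatest null coalition | All limit points (Theorem 1) |
| Submodular games | Continuity | Lipschitz constant exactly $1$, for all $d$ (Theorem 2) |
| Games with a greatest null coalition | Continuity, uniform under a margin | Constant $(d\kappa^d)^{\Theta(1)}$, no margin (Theorem 3) |
| Admissible perturbations | Monotonic | Any nonnegative game (Theorem 3) |

*Table 1: Regularity of the extended proportional values.*

Section 2 recalls the PV and their extension. Section 3 states the results, and Section 4 examines their sharpness on analytical cases. Section 5 draws consequences for estimation, and Section 6 lists what remains open. Proofs are gathered in the Appendix.

In what follows, $D=\{1,\dots,d\}$, $\overline A=D\setminus A$ and $A_{-i}=A\setminus\{i\}$. The set of orderings of $B\subseteq D$ is $\mathcal S_B$, and $C_k(\pi)=\{\pi_1,\dots,\pi_k\}$. Models are square integrable, with nonzero variance.

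## 2. Proportional values for variance-based sensitivity analysis

This section fixes the vocabulary, recalls the extension of [10], and shows why its continuity is an issue.

### 2.1. Games and proportional values

A *game* is a map $v:\mathcal P(D)\to[0,\infty)$ with $v(\emptyset)=0$. It is *positive* if $v(A)>0$ for all $A\ne\emptyset$, *normalized* if $v(D)=1$, and *monotonic* if it is nondecreasing for inclusion. It is *submodular* if $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$ for all $A,B$. The convex cone of monotonic submodular games is denoted by $\mathrm{Sub}$. It contains the games $A\mapsto 1\{A\cap B\neq\emptyset\}$, and in particular the game $\mathbf 1$ equal to one on all nonempty coalitions.

For a positive game, let

$$P_v(B)=\sum_{\pi\in\mathcal S_B}\prod_{k=1}^{|B|}v(C_k(\pi))^{-1},\qquad \phi_i^v(B)=\frac{P_v(B_{-i})}{P_v(B)}\quad(i\in B),\tag{1}$$

with $P_v(\emptyset)=1$. Thus $1/P_v$ is the ratio potential, and the proportional values are $\mathrm{PV}(v)=\phi^v(D)$. Sorting the orderings by their last player gives

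$$\sum_{i\in B}P_v(B_{-i})=v(B)P_v(B),\qquad\text{that is,}\qquad\sum_{i\in B}\phi^v_i(B)=v(B).\tag{2}$$

Let $p_v$ be the probability on $\mathcal S_D$ proportional to the products in (1), and let $q(v)$ be the law of the last player $\pi_d$ under $p_v$. Then $\mathrm{PV}(v)=v(D)\,q(v)$. One also has the random order formula ([9]; [10, Definition 3]): $\mathrm{PV}_i(v)$ is the expectation, under $p_v$, of the marginal contribution of $i$ to its predecessors.

### 2.2. Extension to null coalitions

For any game, monotonic or not, set

$$\mathrm{PV}^0(v)=\lim_{\eta\downarrow0}\mathrm{PV}(v+\eta\mathbf 1).\tag{3}$$

The limit exists because each coordinate is a rational function of $\eta$, bounded near zero.

For $A\subsetneq D$, let $v_A$ be the game on $\overline A$ given by $v_A(B)=v(A\cup B)$ for $B\neq\emptyset$. Vectors indexed by $\overline A$ are always completed by zeros on $A$. Suppose that $v$ is monotonic with $v(D)>0$, and let $\mathcal K$ be its family of null coalitions of maximum cardinality. The proof of Theorem 1 shows that

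$$\mathrm{PV}^0(v)=\frac{\sum_{F\in\mathcal K}P_{v_F}(\overline F)\,\mathrm{PV}(v_F)}{\sum_{F\in\mathcal K}P_{v_F}(\overline F)},\tag{4}$$

which is the allocation of [10, Theorem 1]. The PME are $\mathrm{PME}(G)=\mathrm{PV}^0(S^T)$, where

$$S^T_A=\frac{\mathbb E[\mathbb V(Y\mid X_{\overline A})]}{\mathbb V(Y)}$$

is the normalized monotonic game of total Sobol' indices.

**Example 1.** For a normalized positive game with two players, $\mathrm{PV}_1=v(\{1\})/(v(\{1\})+v(\{2\}))$. When both individual values tend to zero, any number in $[0,1]$ is a possible limit, while (4) selects $1/2$.

## 3. From continuity to quantitative stability

This section introduces the parameter $\kappa$ and treats in turn the cases where it is infinite, equal to one, and finite. The results are then transferred to the PME.

### 3.1. Distance to submodularity and limit points

The following multiplicative notion of approximate submodularity is common in optimization (see, e.g., [11]).

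**Definition 1.** For a game $v$, let
$$\kappa(v)=\inf\{\kappa\ge1:\ s\le v\le\kappa s\ \text{ for some } s\in\mathrm{Sub}\}\in[1,\infty].$$

A null coalition is called *greatest* if it contains all the others.

**Theorem 1 (Limit points).** *Let $v$ be a normalized monotonic game, and let $\mathcal F$ be its family of null coalitions that are maximal for inclusion. The set of limits of $\mathrm{PV}(v_n)$, over sequences of positive monotonic games $v_n\to v$, is*
$$\operatorname{conv}\{\mathrm{PV}(v_F):F\in\mathcal F\}.$$
*This set is a single point if and only if $v$ has a greatest null coalition, which holds if and only if $\kappa(v)<\infty$.*

The sufficient condition of [5] is therefore necessary, whichever extension is chosen. A unique null coalition of maximum cardinality is not enough. For instance, let $X_1,X_2$ be independent standard Gaussian variables and $Y=X_3=X_1+X_2$. Then $\mathcal F=\{\{1,2\},\{3\}\}$ and the PME are $(0,0,1)$. Yet the limit points fill the segment from $(0,0,1)$ to $(1/2,1/2,0)$.

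### 3.2. Submodular games

The variation norm of Aumann and Shapley [2] is
$$\|u\|_{\mathrm{var}}=\inf\{u_+(D)+u_-(D):\ u=u_+-u_-,\ u_\pm\text{ monotonic games}\}.$$

**Theorem 2 (Order preservation and nonexpansiveness).** *Let $v,w\in\mathrm{Sub}$. If $w-v$ is monotonic, then $\mathrm{PV}_i^0(v)\le\mathrm{PV}_i^0(w)$ for every $i$. In all cases,*
$$\|\mathrm{PV}^0(v)-\mathrm{PV}^0(w)\|_1\le\|v-w\|_{\mathrm{var}},$$
*with equality when $w-v$ is monotonic.*

The Shapley values have these properties because they are linear and nonnegative on monotonic games. The PV share them on $\mathrm{Sub}$, although the law $p_v$ itself is singular near null coalitions.

**Remark 1.** Submodularity cannot be dropped. Take $v(\{1\})=v(\{2\})=a>0$ and $v(\{1,2\})=c>2a$. Adding the monotonic game $t\,1\{1\in A\}$, with $t>0$, lowers $\mathrm{PV}_2$ from $c/2$ to $a(c+t)/(2a+t)$. Both conclusions then fail.

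### 3.3. General games

Let $\Delta(v,w)=\max_A|\sqrt{v(A)}-\sqrt{w(A)}|$. This distance is natural in GSA, since $\sqrt{S_A^T}$ is the $L^2$ distance from the standardized output to the functions of $X_{\overline A}$.

**Theorem 3 (Stability of the extension).**

*(i) Let $v,w$ be normalized games, not necessarily monotonic, with $\kappa(v)<\infty$. Then*
$$\|\mathrm{PV}^0(v)-\mathrm{PV}^0(w)\|_1\le24\,d\,\kappa(v)^{2d}\,\Delta(v,w).$$

*(ii) For $d\ge2$ and $\kappa\ge1$, let $\Lambda(d,\kappa)$ be the supremum of $\|\mathrm{PV}^0(v)-\mathrm{PV}^0(w)\|_1/\Delta(v,w)$ over normalized monotonic games $v\ne w$ with $\kappa(v)\le\kappa$. For a universal constant $c>0$,*
$$\max\Big\{c\sqrt d,\ \frac{\kappa^{(d-1)/2}}{\sqrt d}\Big\}\le\Lambda(d,\kappa)\le24\,d\,\kappa^{2d}.$$

Multiplying the square of the first lower bound by the second gives $\Lambda^3\ge c^2(d\kappa^d)^{1/4}$. Hence, up to universal factors, $\Lambda$ lies between two fixed powers of $d\kappa^d$ for all $d$ and $\kappa$. In particular, it is polynomial in $d$ if and only if $\log\kappa=O((\log d)/d)$.

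### 3.4. Consequences for the proportional marginal effects

For several classes of input laws, $\kappa(S^T)$ is bounded uniformly over all models.

**Proposition 1.** *For every model $G$:*

*(a) if the inputs are independent, then $S^T\in\mathrm{Sub}$;*

*(b) if the law of $X$ has a density with values in $[a,b]\subset(0,\infty)$ with respect to a product probability, then $\kappa(S^T)\le b/a$;*

*(c) if $X_i=T_i(Z_i)$ with $T_i$ strictly increasing and $Z\sim\mathcal N(0,\Sigma)$ nondegenerate, then $\kappa(S^T)\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.*

**Proposition 2.** *Let $G,G'$ be two models whose outputs have correlation $r$, and let $\kappa=\kappa(S^T)<\infty$ be computed for $G$.*

*(a) One has $\|\mathrm{PME}(G)-\mathrm{PME}(G')\|_1\le24\,d\,\kappa^{2d}\sqrt{2(1-|r|)}$.*

*(b) If the inputs are independent, and $S_A,S'_A$ are the Sobol' indices of the ANOVA decompositions of $G,G'$, then*
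$$\|\mathrm{PME}(G)-\mathrm{PME}(G')\|_1\le\sum_{A\neq\emptyset}|S_A-S'_A|\le2\sqrt{1-r^2}.$$
*For every $r$, there are models for which both inequalities are equalities.*

*(c) Suppose that $0\le G\le1$, and replace the input law $\mu$ by any law $\nu$ with $\mathbb V_\nu(G)>0$. Then*
$$\|\mathrm{PME}_\mu(G)-\mathrm{PME}_\nu(G)\|_1\le48\,d\,\kappa^{2d}\,\frac{\|\sqrt{d\mu}-\sqrt{d\nu}\|_2}{\sqrt{\mathbb V_\mu(G)}}.$$

In (c), $\kappa$ refers to $\mu$ only. For a product law $\mu$, the effect of an arbitrary dependence is thus bounded by a multiple of $d$ times the Hellinger distance.

## 4. Sharpness on analytical cases

Two cases are studied. The first gives the exponential lower bound of Theorem 3. The second shows that the same phenomenon occurs for a well-conditioned Gaussian linear model.

### 4.1. A game with one null individual value

Let $v(\{1\})=0$, let $v(A)=1/\kappa$ if $A$ is nonempty and $1\notin A$, and let $v(A)=1$ if $A\supsetneq\{1\}$. Comparison with $\kappa^{-1}1\{A\not\subseteq\{1\}\}$ gives $\kappa(v)\le\kappa$, and (4) gives $\mathrm{PV}_1^0(v)=0$.

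Put $T=\kappa+\dots+\kappa^{d-1}$, and let $w$ agree with $v$ except that $w(\{1\})=1/T$. Both games are normalized and monotonic. Under $w$, an ordering has weight $T$ if player 1 comes first, and weight $\kappa^{k-1}$ if this player is in position $k\ge2$. Hence $\mathrm{PV}_1(w)=\kappa^{d-1}/(2T)$. Since both allocations sum to one,

$$\frac{\|\mathrm{PV}^0(v)-\mathrm{PV}^0(w)\|_1}{\Delta(v,w)}\ge\frac{\kappa^{d-1}}{\sqrt T}\ge\frac{\kappa^{(d-1)/2}}{\sqrt d}.\tag{5}$$

### 4.2. A linear model with an almost exogenous input

Let $n=d-1\ge2$, $0<\rho<1$ and $\theta=\sqrt{1-\rho^2}$. Take independent standard Gaussian variables $X_1,\dots,X_n,\xi$, and set, for $\beta\geq0$,

$$W=n^{-1/2}\sum_{i\le n}X_i,\qquad X_d=\rho W+\theta\xi,\qquad G_\beta(X)=W+\beta X_d.$$

The correlation matrix of $X$ has eigenvalues $1$ and $1\pm\rho$. At $\beta=0$, the input $X_d$ is exogenous and $\mathrm{PME}_d=0$. Nevertheless,

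$$\mathrm{PME}_d(G_\beta)\ge\rho^4/8\qquad\text{for}\quad\beta=(1-\rho^2)^{(d-3)/4}.\tag{6}$$

To see this, let $\gamma=\rho^2/\theta^2$, and let $A\subseteq\{1,\dots,n\}$ with $|A|/n=x$. The unnormalized total indices of $A$ and $A\cup\{d\}$ are $x/(1+\gamma x)$ and $(1+\beta\rho)^2x+\beta^2\theta^2$. Let $\omega_k$ be the weight of an ordering in which $d$ follows exactly $k$ players. Then

$$\frac{\omega_k}{\omega_{k-1}}\ge\frac{k-1+n\beta^2\theta^2}{k}\Big(1+\frac{\gamma k}n\Big).$$

Since $1+\gamma j/n\ge(1+\gamma)^{j/n}=\theta^{-2j/n}$, one has $\prod_{j=k+1}^n(1+\gamma j/n)\ge\theta^{-(n-k)}$. It follows that

$$\frac{\omega_0}{\omega_n}\le\frac{\theta^{n-2}}{\beta^2}=1,\qquad\frac{\omega_k}{\omega_n}\le\frac nk\,\theta^{n-k}\le(1+n-k)\theta^{n-k}\quad(k\ge1).$$

Therefore $\mathrm{PME}_d=\omega_n/\sum_k\omega_k\ge(1+(1-\theta)^{-2})^{-1}\ge(1-\theta)^2/2$. As $1-\theta\ge\rho^2/2$, this proves (6).

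### 4.3. Lessons from these cases

Under independence, an accurate surrogate has accurate PME in any dimension. Under a fixed correlation, however weak, an exponentially small coefficient can receive a share of the variance that stays bounded away from zero. The exclusion of exogenous inputs is therefore exact but, in high dimension, fragile.

## 5. Consequences for estimation

Two uses of the bounds are described: plug-in estimation, and truncation of a model with infinitely many inputs.

### 5.1. Plug-in estimation

Let $\widehat S^T$ be any nonnegative estimate of $S^T$ with $\widehat S^T_\emptyset=0$ and $\widehat S^T_D=1$. Theorem 3 gives the deterministic bound

$$\|\mathrm{PV}^0(\widehat S^T)-\mathrm{PME}(G)\|_1\le24\,d\,\kappa(S^T)^{2d}\,\Delta(\widehat S^T,S^T).$$

The estimate need not be monotonic, nor identify the null coalitions. For the input laws of Proposition 1, any convergence rate in $\Delta$ thus passes to the PME, with a constant independent of the model.

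### 5.2. Countably many inputs

**Proposition 3.** *Let $(X_i)_{i\ge1}$ be independent, let $\mathbb V(G(X))=1$, and put $G_n=\mathbb E[G(X)\mid X_1,\dots,X_n]$. Let $\Phi_n=\mathbb V(G_n)\,\mathrm{PME}(G_n)$, completed by zeros, for $n$ large enough that $\mathbb V(G_n)>0$. Then $\Phi_n$ increases coordinatewise to a probability vector $\Phi$, and $\|\Phi-\Phi_n\|_1=1-\mathbb V(G_n)$.*

This defines the PME of a model with countably many independent inputs.

## 6. Discussion and perspectives

The parameter $\kappa$ determines both where the extension of [10] is continuous and how stable it is in the worst case. Theorems 1 and 2 are exact. Theorem 3 is sharp only up to constants in the exponents: the optimal power of $\kappa$ lies between $(d-1)/2$ and $2d$, and at $\kappa=1$ the optimal power of $d$ lies between $1/2$ and $1$.

A further gap remains for Gaussian copulas with spectrum in $[1-\rho,1+\rho]$ and small $\rho$. The upper bound has an exponent of order $d\rho$, while Section 4.2 gives one of order $d\rho^2$. Finally, the bounds concern the accuracy required of the total indices, and do not reduce the number of indices to be estimated.

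## Appendix. Proofs

### A.1. Proof of Theorem 1

Let $v_n\to v$ be positive games. Since $v$ is monotonic, the $v$-null coalitions along an ordering form an initial segment. Under $v_n$, the orderings whose last $v$-null coalition is $A$ have total weight $P_{v_n}(A)c_n(A)$. The factor $c_n(A)$ involves only coalitions of positive $v$-value, so it is bounded.

If $A=F\in\mathcal F$, then $c_n(F)\to P_{v_F}(\overline F)>0$, and the conditional law of the last player tends to $\mathrm{PV}(v_F)$. If $A\subsetneq F\in\mathcal F$, iterating $P_{v_n}(C_{-i})\le v_n(C)P_{v_n}(C)$ gives $P_{v_n}(A)=o(P_{v_n}(F))$. Consequently,

$$\mathrm{PV}(v_n)=\frac{\sum_{F\in\mathcal F}P_{v_n}(F)P_{v_F}(\overline F)\,\mathrm{PV}(v_F)}{\sum_{F\in\mathcal F}P_{v_n}(F)P_{v_F}(\overline F)}+o(1).\tag{7}$$

Every limit thus belongs to the stated polytope. Since $P_{v+\eta\mathbf 1}(F)=|F|!\,\eta^{-|F|}$, Eq. (7) also proves (4), first for normalized games and then in general by homogeneity.

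For the reverse inclusion, one may assume $\mathcal F\ne\{\emptyset\}$. Choose numbers $t_F>0$. Let $v^\eta$ agree with $v$, except on nonempty null coalitions, where

$$v^\eta(A)=\eta^{3^{-|A|}}\quad(A\notin\mathcal F),\qquad v^\eta(F)=t_F^{-1}\eta^{(3/2)3^{-|F|}}\quad(F\in\mathcal F).$$

The exponents decrease strictly along inclusions. So $v^\eta$ is positive and monotonic for small $\eta$, and it tends to $v$. Because $\sum_{j=1}^{k-1}3^{-j}+\frac32 3^{-k}=\frac12$, one has $P_{v^\eta}(F)=|F|!\,t_F\,\eta^{-1/2}$. By (7), every convex combination with positive weights is a limit. The set of limits is closed, so it is the whole polytope.

The vector $\mathrm{PV}(v_F)$ vanishes exactly on $F$. Hence the polytope is a point if and only if $\mathcal F$ has one element $E$, which is then the greatest null coalition. In that case, let $a$ be the smallest positive value of $v$ and $s(A)=a\,1\{A\not\subseteq E\}$. Then $s\le v\le s/a$, so $\kappa(v)<\infty$. Conversely, if $\kappa(v)<\infty$, then $v$ has the same null coalitions as some $s\in\mathrm{Sub}$. These are stable under union, so there is a greatest one. ∎

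### A.2. Proof of Theorem 2

The four functions theorem of Ahlswede and Daykin [1] is used in the form of [14, Theorem 2.1]. Let $\ell$ be a product of $\sigma$-finite measures on $[0,\infty)$. If nonnegative measurable functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then
$$\int f_1\,d\ell\int f_2\,d\ell\le\int f_3\,d\ell\int f_4\,d\ell.$$

**Lemma 1.** *Let $s\in\mathrm{Sub}$ be positive, and let $J_s$ be the differential of $\mathrm{PV}$ at $s$.*

*(a) For distinct $i,j\in B$, one has $\phi_j^s(B)\le\phi_j^s(B_{-i})$.*

*(b) For every monotonic game $u$, the coordinates of $J_su$ are nonnegative and sum to $u(D)$.*

*Proof.* For $x\in[0,\infty)^D$, let $\hat s(x)=\int_0^\infty s(\{i:x_i>t\})\,dt$ be the Lovász extension [15]. Take $\ell=(\delta_0+\mathrm{Leb})^{\otimes D}$ and
$$F_B(x)=e^{-\hat s(x)}\,1\{\operatorname{supp}x=B\}.$$
On the cone where the support is $B$ and $x_{\pi_1}>\dots>x_{\pi_{|B|}}>0$, one has $\hat s(x)=\sum_ks(C_k(\pi))(x_{\pi_k}-x_{\pi_{k+1}})$, with $x_{\pi_{|B|+1}}=0$. Integrating over the successive gaps and summing over $\pi$ gives $\int F_B\,d\ell=P_s(B)$.

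Submodularity of $s$, applied to the level sets, gives $\hat s(x\vee y)+\hat s(x\wedge y)\le\hat s(x)+\hat s(y)$. Therefore

$$F_B(x)F_C(y)\le F_{B\cup C}(x\vee y)F_{B\cap C}(x\wedge y).\tag{8}$$

The four functions theorem yields $P_s(B_{-i})P_s(B_{-j})\le P_s(B)P_s(B\setminus\{i,j\})$, which is (a).

Since $s$ is positive, $e^{-\hat s}$ decays exponentially and one may differentiate under the integral:

$$(J_su)_i=\mathrm{PV}_i(s)\left[\frac{\int\hat uF_D\,d\ell}{P_s(D)}-\frac{\int\hat uF_{D_{-i}}\,d\ell}{P_s(D_{-i})}\right].$$

The function $\hat u$ is nonnegative and nondecreasing. By (8), the four functions theorem applies to $(\hat uF_{D_{-i}},\,F_D,\,\hat uF_D,\,F_{D_{-i}})$, so the bracket is nonnegative. Differentiating (2) gives the sum. ∎

The last step is the link between order preservation and nonexpansiveness noted by Crandall and Tartar [6]. Suppose that $v,w\in\mathrm{Sub}$ are positive, and write $w-v=u_+-u_-$ with $u_\pm$ monotonic games. The segment $s_t=(1-t)v+tw$ consists of positive games of $\mathrm{Sub}$, and

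$$\mathrm{PV}(w)-\mathrm{PV}(v)=\int_0^1(J_{s_t}u_+-J_{s_t}u_-)\,dt.$$

By Lemma 1(b), this vector has $\ell^1$ norm at most $u_+(D)+u_-(D)$. If $w-v$ is monotonic, take $u_-=0$. The vector is then nonnegative, with norm $w(D)-v(D)=\|w-v\|_{\mathrm{var}}$. For general $v,w\in\mathrm{Sub}$, add $\eta\mathbf 1$ to both and use (3). ∎

### A.3. Proof of Theorem 3

The proof has three steps. Lemma 2 is a Poincaré inequality for a process that removes players at rates given by the PV. Lemma 3 deduces that forcing a coalition of small value to come first barely changes the PV. Lemma 4 expresses any downward perturbation as a mixture of such operations.

Let $b$ be a positive monotonic submodular game on a set $N$, and write $\psi_i(B)=\phi^b_i(B)$. For functions on $\mathcal P(N)$, define $\nabla_if(B)=f(B_{-i})-f(B)$ and

$$Lf(B)=\sum_{i\in B}\psi_i(B)\nabla_if(B),\qquad\Gamma(f,g)(B)=\sum_{i\in B}\psi_i(B)\nabla_if(B)\nabla_ig(B).$$

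With $\Gamma f=\Gamma(f,f)$, one has $L(f^2)=2fLf+\Gamma f$. Let $(B_t)$ be the Markov process with generator $L$, started at $N$.

**Lemma 2.** *For every $f$ and $t>0$, $\ \mathbb V(f(B_t))\le t\,\mathbb E[\Gamma f(B_t)]$.*

*Proof.* The method is that of Bakry and Émery [3]; see [4] for related discrete Bochner identities in a reversible setting.

Fix $B$, and write $\psi_i=\psi_i(B)$ and $g_i=\nabla_if(B)$. For distinct $i,j\in B$, put

$$h_{ij}=\nabla_jf(B_{-i})-g_j,\qquad c_{ij}=\psi_i\,\psi_j(B_{-i})=\frac{P_b(B\setminus\{i,j\})}{P_b(B)},\qquad e_{ij}=c_{ij}-\psi_i\psi_j.$$

These three arrays are symmetric, and $e_{ij}\ge0$ by Lemma 1(a). Let $m_i=b(B)-b(B_{-i})\ge0$. By (2),

$$\sum_{j\ne i}c_{ij}=\psi_i\,b(B_{-i}),\qquad\sum_{j\ne i}e_{ij}=\psi_i^2-\psi_im_i.\tag{9}$$

With sums over ordered pairs, the definitions give, at $B$,

$$L\Gamma f=\sum_{i\ne j}c_{ij}(g_j+h_{ij})^2-b(B)\sum_i\psi_ig_i^2,$$

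$$\Gamma(f,Lf)=\sum_{i\ne j}c_{ij}\,g_i(g_j+h_{ij})-\Big(\sum_i\psi_ig_i\Big)^2.$$

In $L\Gamma f-2\Gamma(f,Lf)$, the terms linear in $h$ cancel by symmetry. Using the two identities (9) in turn,

$$\begin{aligned}L\Gamma f-2\Gamma(f,Lf)&=\sum_{i\ne j}c_{ij}h_{ij}^2+\sum_i(2\psi_i^2-\psi_im_i)g_i^2-2\sum_{i\ne j}e_{ij}g_ig_j\\&=\sum_{i\ne j}c_{ij}h_{ij}^2+\sum_{i\ne j}e_{ij}(g_i-g_j)^2+\sum_i\psi_im_ig_i^2\ \ge\ 0.\end{aligned}$$

Now let $f_r=e^{(t-r)L}f$ and $a(r)=\mathbb E[f_r(B_r)^2]$ for $0\le r\le t$. Then $a'(r)=\mathbb E[\Gamma f_r(B_r)]$ and $a''(r)=\mathbb E[(L\Gamma f_r-2\Gamma(f_r,Lf_r))(B_r)]\ge0$. Hence $\mathbb V(f(B_t))=a(t)-a(0)\le t\,a'(t)$. ∎

**Lemma 3.** *Let $v$ be a positive game with $s\le v\le\kappa s$ for some $s\in\mathrm{Sub}$. For $\emptyset\ne A\subsetneq D$,*
$$\|\mathrm{PV}(v_A)-\mathrm{PV}(v)\|_1\le4\kappa^{2d}\sqrt{v(A)\,v(D)}.$$

*Proof.* Adding the game $B\mapsto\eta|B|$ to both $v$ and $s$ preserves the hypotheses. Letting $\eta\downarrow0$ at the end, one may assume that $s$ is strictly increasing. Put

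$$N=\overline A,\qquad\delta=s(A),\qquad b(B)=s(A\cup B)-\delta\quad(B\subseteq N).$$

The game $b$ is positive, monotonic and submodular. Let $\psi$, $L$ and $\Gamma$ be as above, with $\psi_i(B)=0$ for $i\in A$.

*Step 1: comparison of rates.* For nonempty $B\subseteq N$, one has, coordinatewise,

$$\psi(B)\le\phi^s(A\cup B),\qquad\psi(B)\le\phi^{s_A}(B).\tag{10}$$

For the first inequality, consider the game $\tilde b(C)=s(A\cup C)-\delta$ on $A\cup B$. It is monotonic and submodular, and $s-\tilde b$ is monotonic because $s\in\mathrm{Sub}$. The greatest null coalition of $\tilde b$ is $A$, so $\mathrm{PV}^0(\tilde b)=\psi(B)$ by (4). Theorem 2 then applies. The second inequality follows from Theorem 2 and $s_A=b+\delta\mathbf 1$. In both cases, (2) shows that the coordinates of the difference sum to $\delta$.

*Step 2: two almost identical equations.* Define

$$z(C)=\frac{P_v(C)}{P_s(C)},\qquad f(B)=z(A\cup B),\qquad g(B)=\frac{P_{v_A}(B)}{P_{s_A}(B)}.$$

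By (1), these functions take values in $[\kappa^{-d},1]$. By (2),

$$\sum_{i\in C}\phi_i^s(C)z(C_{-i})=v(C)z(C),\qquad\sum_{i\in B}\phi_i^{s_A}(B)g(B_{-i})=v_A(B)g(B).$$

With $U=v_A-b\ge0$, it follows that

$$Lf=Uf-\alpha_f,\qquad Lg=Ug-\alpha_g.\tag{11}$$

Here $U$, $\alpha_f$ and $\alpha_g$ vanish at $\emptyset$, and otherwise

$$\alpha_f(B)=\sum_{i\in A\cup B}\big(\phi^s_i(A\cup B)-\psi_i(B)\big)z\big((A\cup B)_{-i}\big),$$

$$\alpha_g(B)=\sum_{i\in B}\big(\phi^{s_A}_i(B)-\psi_i(B)\big)g(B_{-i}).$$

By Step 1, both $\alpha_f$ and $\alpha_g$ take values in $[0,\delta]$.

*Step 3: an antisymmetric function of two copies.* In the spirit of the determinants of Karlin and McGregor [13], let
$$H(B,B')=f(B)g(B')-g(B)f(B'),$$
so that $|H|\le1$. Let $(B_t)$ and $(B'_t)$ be independent copies of the process. Write $\mathcal L$ and $\Gamma^{\oplus}$ for the sums of the operators $L$, respectively $\Gamma$, acting on each variable. By (11), $\mathcal LH=(U(B)+U(B'))H+R$, where

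$$R=\alpha_g(B)f(B')+g(B)\alpha_f(B')-\alpha_f(B)g(B')-f(B)\alpha_g(B')\in[-2\delta,2\delta].$$

Put $m(t)=\mathbb E[H(B_t,B_t')^2]$. This is a smooth function with $m(0)=0$ and $m\le1$. By antisymmetry, $H(B_t,B'_t)$ has mean zero. The variance of a function of two independent variables is at most the sum of its two expected conditional variances [7]. Lemma 2 therefore gives $m(t)\le t\,\mathbb E[\Gamma^\oplus H(B_t,B'_t)]$. Since $U\ge0$,

$$m'(t)=\mathbb E\big[(\Gamma^\oplus H+2H\mathcal LH)(B_t,B'_t)\big]\ge\frac{m(t)}t-4\delta\sqrt{m(t)}.$$

The function $y(t)=m(t)/t$ thus satisfies $y'\ge-4\delta\sqrt{y/t}$. Hence $(\sqrt{y+\eta})'\ge-2\delta/\sqrt t$ for all $\eta>0$. Integrating from $0$ and letting $\eta\downarrow0$,

$$\sqrt{m'(0)}\le\sqrt{y(t)}+4\delta\sqrt t\le t^{-1/2}+4\delta\sqrt t.$$

Take $t=1/(4\delta)$. As $m'(0)=2\sum_{i\in N}\psi_i(N)H(N_{-i},N)^2$, one obtains

$$\sum_{i\in N}\psi_i(N)H(N_{-i},N)^2\le8\delta.\tag{12}$$

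*Step 4: conclusion.* One has $\mathrm{PV}_i(v)=\phi_i^s(D)z(D_{-i})/f(N)$. Hence $\mathrm{PV}(v)$ is at $\ell^1$ distance $\alpha_f(N)/f(N)$ from the vector $(\psi_i(N)f(N_{-i})/f(N))_{i\in N}$. The same holds for $\mathrm{PV}(v_A)$, with $g$ in place of $f$. By (12), (2) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|\mathrm{PV}(v)-\mathrm{PV}(v_A)\|_1&\le\frac\delta{f(N)}+\frac\delta{g(N)}+\frac{\sum_{i\in N}\psi_i(N)|H(N_{-i},N)|}{f(N)g(N)}\\&\le\kappa^{2d}\big(2\delta+\sqrt{8\delta\,b(N)}\big)\le\kappa^{2d}\sqrt{12\,\delta\,(\delta+b(N))}.\end{aligned}$$

Finally, $\delta\le v(A)$ and $\delta+b(N)=s(D)\le v(D)$. ∎

**Lemma 4.** *Let $u\le\bar v$ be positive games. There is a probability vector $(\lambda_A)_{A\subsetneq D}$ such that $q(u)=\sum_A\lambda_A\,q(\bar v_A)$ and, for $A\neq\emptyset$,*
$$\lambda_A\le\Big(1-\frac{u(A)}{\bar v(A)}\Big)\,p_u\big(C_{|A|}(\pi)=A\big).$$

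*Proof.* Draw $\pi$ from $p_u$. Given $\pi$, mark each $C_k(\pi)$, $1\le k\le d-1$, independently with probability $1-u(C_k)/\bar v(C_k)$. Let $A^*$ be the largest marked coalition, or $\emptyset$ if there is none. Set $\lambda_A=\mathbb P(A^*=A)$. The bound on $\lambda_A$ is immediate.

For an ordering passing through $A$, the joint probability of $\pi$ and $\{A^*=A\}$ is a factor depending only on $(\pi_1,\dots,\pi_{|A|})$, multiplied by

$$\prod_{k=|A|+1}^{d-1}\frac1{u(C_k)}\cdot\frac{u(C_k)}{\bar v(C_k)}=\prod_{k=|A|+1}^{d-1}\frac1{\bar v(C_k)}.$$

Given $A^*=A$, the ordering of $\overline A$ therefore has law $p_{\bar v_A}$, and the last player has law $q(\bar v_A)$. ∎

*Proof of Theorem 3(i).* Take $\kappa>\kappa(v)$, a game $s\in\mathrm{Sub}$ with $s\le v\le\kappa s$, and $\varepsilon>\Delta(v,w)$. On nonempty coalitions, set

$$\bar v=(\sqrt v+\varepsilon)^2,\qquad\bar s=(\sqrt s+\varepsilon)^2=s+2\varepsilon\sqrt s+\varepsilon^2\mathbf 1.$$

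The square root is concave and nondecreasing, so $\sqrt s\in\mathrm{Sub}$ and $\bar s\in\mathrm{Sub}$. Moreover, $\bar s\le\bar v\le\kappa\bar s$ and $\bar v(D)\ge1$. Lemma 3 gives

$$\|q(\bar v_A)-q(\bar v)\|_1\le4\kappa^{2d}\sqrt{\bar v(A)}.$$

Let $u$ be a positive game with $0\le\sqrt{\bar v}-\sqrt u\le\varepsilon'$. Then $1-u(A)/\bar v(A)\le2\varepsilon'/\sqrt{\bar v(A)}$ for $A\neq\emptyset$. By Lemma 4,

$$\|q(u)-q(\bar v)\|_1\le8\kappa^{2d}\varepsilon'\sum_{\emptyset\ne A\subsetneq D}p_u\big(C_{|A|}(\pi)=A\big)=8(d-1)\kappa^{2d}\varepsilon'.$$

For small $\eta$, this applies to $u=v+\eta\mathbf 1$ with $\varepsilon'=\varepsilon$, and to $u=w+\eta\mathbf 1$ with $\varepsilon'=2\varepsilon$. Adding the two bounds and letting $\eta\downarrow0$ gives $\|\mathrm{PV}^0(v)-\mathrm{PV}^0(w)\|_1\le24\,d\,\kappa^{2d}\varepsilon$. It remains to let $\varepsilon\downarrow\Delta(v,w)$ and $\kappa\downarrow\kappa(v)$. ∎

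*Proof of Theorem 3(ii).* In view of (i) and (5), it suffices to prove $\Lambda(d,1)\ge c\sqrt d$.

Let $\sigma_i=(-1)^i$ for $i\le2\lfloor d/2\rfloor$, and $\sigma_d=0$ if $d$ is odd. Write $\sigma(A)=\sum_{i\in A}\sigma_i$, so that $\sigma(D)=0$. With $\operatorname{sign}(0)=0$, set

$$v(A)=|A|/d,\qquad u(A)=\operatorname{sign}(\sigma(A))\,1\{|A|\ge d/4\},\qquad w=v+\varepsilon u.$$

For small $\varepsilon>0$, the game $w$ is positive, monotonic and normalized, and $\Delta(v,w)\le2\varepsilon$. As $\varepsilon\downarrow0$, the law $p_w$ tends to the uniform law. The random order formula gives
$$\mathrm{PV}(w)=\mathrm{PV}(v)+\varepsilon\,\mathrm{Shap}(u)+o(\varepsilon),$$
where $\mathrm{Shap}$ denotes the Shapley values. Hence $2\Lambda(d,1)\ge\sum_i\sigma_i\mathrm{Shap}_i(u)$.

Let $A_t$ contain each player independently with probability $t$. Owen's formula [18] states that $\mathrm{Shap}_i(u)=\int_0^1\mathbb E[u(A_t\cup\{i\})-u(A_t\setminus\{i\})]\,dt$. The integrand equals $\mathbb E[u(A_t)(1\{i\in A_t\}-t)]/(t(1-t))$. Therefore

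$$2\Lambda(d,1)\ge\int_0^1\frac{\mathbb E\big[|\sigma(A_t)|\,1\{|A_t|\ge d/4\}\big]}{t(1-t)}\,dt.$$

The integral is positive for every $d\ge2$. For $t\in(1/4,1)$ and $d\to\infty$, the variable $\sigma(A_t)/\sqrt d$ converges in law to $\mathcal N(0,t(1-t))$, and the indicator tends to one in probability. By Fatou's lemma, the integral divided by $\sqrt d$ has a positive lower limit. ∎

### A.4. Proofs of the propositions

For an input law $\mu$, write $\tau_\mu(A)=\inf_h\mathbb E_\mu[(G(X)-h(X_{\overline A}))^2]$, so that $S_A^T=\tau_\mu(A)/\tau_\mu(D)$.

*Proof of Proposition 1.* (a) The ANOVA decomposition [7] gives

$$S^T_A=\sum_{B\neq\emptyset}S_B\,1\{A\cap B\ne\emptyset\},\qquad S_B\ge0.\tag{13}$$

(b) If $\nu$ is the product law, then $a\tau_\nu\le\tau_\mu\le b\tau_\nu$, and $\tau_\nu\in\mathrm{Sub}$ by (a).

(c) Since $X_i$ and $Z_i$ generate the same $\sigma$-field, one may take $X=Z$. Let $\mathcal H=\operatorname{span}(Z_1,\dots,Z_d)$. The Wiener chaos decomposition [12, Chapter 4] identifies the standardized output isometrically with a sequence of symmetric tensors $g_n\in\mathcal H^{\otimes n}$, $n\geq1$. Conditioning on a subspace of $\mathcal H$ with orthogonal projection $\Pi$ acts on $g_n$ as $\Pi^{\otimes n}$.

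Put $\xi=\Sigma^{-1}Z$, and let $Q_A$ be the orthogonal projection onto $\operatorname{span}(\xi_i:i\in A)$. This space is the orthogonal complement of $\operatorname{span}(Z_j:j\notin A)$. Hence

$$S_A^T=\sum_{n\ge1}\big\langle g_n,\big(I-(I-Q_A)^{\otimes n}\big)g_n\big\rangle.$$

Let $M_i=\lambda_{\min}(\Sigma)\langle\xi_i,\cdot\rangle\xi_i$, $M_A=\sum_{i\in A}M_i$ and $t=\lambda_{\min}(\Sigma)/\lambda_{\max}(\Sigma)$. The Gram matrix of $(\xi_i)_{i\in A}$ is a principal submatrix of $\Sigma^{-1}$, so $tQ_A\le M_A\le Q_A$. In particular, $M_0:=I-M_D\ge0$. Define

$$s(A)=\sum_{n\ge1}\big\langle g_n,\big(I-(I-M_A)^{\otimes n}\big)g_n\big\rangle.$$

Expanding $I=M_0+\dots+M_d$ shows that $s(A)$ is the sum of the nonnegative numbers $\langle g_n,(M_{i_1}\otimes\dots\otimes M_{i_n})g_n\rangle$, over the words $(i_1,\dots,i_n)$ in $\{0,\dots,d\}$ that meet $A$. Thus $s\in\mathrm{Sub}$.

Tensor powers preserve the order of positive semidefinite operators, and $1-(1-t)^k\ge t$ for $k\ge1$. Therefore

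$$t\big(I-(I-Q_A)^{\otimes n}\big)\le I-(I-tQ_A)^{\otimes n}\le I-(I-M_A)^{\otimes n}\le I-(I-Q_A)^{\otimes n}.$$

This gives $s\le S^T\le s/t$. ∎

*Proof of Proposition 2.* For (a) and (b), standardize both outputs and change the sign of $G'$ if needed, so that $r\ge0$.

(a) The map $G\mapsto\|G-\mathbb E[G\mid X_{\overline A}]\|_2$ is $1$-Lipschitz. The two games are therefore at distance $\Delta\le\|G-G'\|_2=\sqrt{2(1-r)}$, and Theorem 3 applies.

(b) By (13), the difference of the two games has variation norm at most $\sum_A|S_A-S'_A|$. Theorem 2 gives the first inequality. Let $\chi=\sum_A\sqrt{S_AS_A'}$. Orthogonality of the ANOVA components gives $r\le\chi$, and the Cauchy–Schwarz inequality gives

$$\sum_A|S_A-S_A'|\le\sqrt{(2-2\chi)(2+2\chi)}\le2\sqrt{1-r^2}.$$

For equality, take standardized inputs, $G=X_1\cos\alpha+X_2\sin\alpha$ and $G'=X_1\sin\alpha+X_2\cos\alpha$. The games are additive, so the PME are the squared coefficients. Then $r=\sin2\alpha$, and all three quantities equal $2|\cos2\alpha|$.

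(c) The infimum defining $\tau$ may be restricted to $0\le h\le1$, so that $|G-h|\le1$. The triangle inequality then gives
$$\big|\sqrt{\tau_\mu(A)}-\sqrt{\tau_\nu(A)}\big|\le\|\sqrt{d\mu}-\sqrt{d\nu}\|_2=:\zeta$$
for all $A$. Since $\tau_\nu(A)\le\tau_\nu(D)$, the normalized games are at distance $\Delta\le2\zeta/\sqrt{\tau_\mu(D)}$. Theorem 3 concludes. ∎

*Proof of Proposition 3.* For $n\le m$, consider on $\{1,\dots,m\}$ the game
$$v_n(A)=\sum_{\emptyset\ne B\subseteq\{1,\dots,n\}}S_B\,1\{A\cap B\ne\emptyset\}.$$
It belongs to $\mathrm{Sub}$. The players $n+1,\dots,m$ lie in its greatest null coalition and do not affect its values, so (4) gives $\mathrm{PV}^0(v_n)=\Phi_n$. Since $v_m-v_n$ is monotonic, Theorem 2 gives $\Phi_n\le\Phi_m$. The coordinates of $\Phi_n$ sum to $\mathbb V(G_n)$, which tends to one. Monotone convergence ends the proof. ∎
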